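# The Size of Simple Recurrent Networks at Every Precision

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Elman's *simple recurrent networks* (SRNs) read a string one symbol at a time and update a single hidden layer once per symbol [3]. Moriya and Nishino [11] proved that, when each gate has finitely many possible outputs, SRNs have exactly the power of finite automata with output. They also showed that the smallest SRN for a minimal $m$-state machine has size between $C\log m$ and $C'm$. Their construction uses only two gate values. In this paper we ask how the size depends on the number of values available.

The two-valued case has been studied in detail. Alon, Dewdney and Ott [1] placed the worst-case number of threshold gates between $\Omega((m\log m)^{1/3})$ and $O(m^{3/4})$. Horne and Hush [5] and Indyk [6] reduced the upper bound to $O(\sqrt m)$, with a constant number of updates per symbol. They proved matching lower bounds under a restriction on the state encoding [5] or for polynomially bounded weights [6]. This order is still the one quoted in recent work [14]. For gates with more values, the finite-precision simulation of Korsky and Berwick [8] has linear size. Indyk [6] also showed that 15 analog gates of unlimited precision can simulate any finite automaton. Such a network cannot keep pace with its input, as Theorem 3.1 below shows.

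We consider saturated-linear gates whose outputs are rounded to $b$ bits, with weights of $O(b+\log m)$ bits. The alphabets are fixed. The network has one update per symbol and must give each output without delay. We show that the worst-case size for $m$-state machines is

$$
\Theta\left(\sqrt{\frac{m\log m}{b+\log m}}\right)\quad\text{if } 1\le b\le m^{1-\varepsilon},
\qquad\qquad
\Theta(1)\quad\text{if } b\ge m^{1+\varepsilon},
$$

for every fixed $\varepsilon>0$. Between these ranges we determine the size up to a factor $2^{O(\sqrt{\log m})}$. Allowing arbitrary real weights weakens our lower bound only by a factor $O(\sqrt{\log m})$.

Thus the first $\log m$ bits of precision save at most a constant factor. After that, the size falls below $\sqrt m$ at the rate $b^{-1/2}$, and eventually becomes independent of the machine. Rounding is essential to this saving. Without it, some machines need $\Omega(\sqrt{m/\log m})$ gates, even with real weights and infinite precision.

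Several tools come from earlier work. Shen, Yang and Zhang [13] used floor and ReLU gates to read large tables out of a few weights, and Vardi, Yehudai and Shamir [15] traded parameters against bit length in memorization. Both concern feedforward networks, whose layers have separate weights. Nowak, Cotterell and Boumasmoud [12] emphasize that finite arithmetic is itself a source of nonlinearity. Hiding latency by preparing for all short continuations, at a cost $m^{\varepsilon}$, is in the spirit of Meyer auf der Heide's universal parallel computers [9]. We also use Kronecker substitution, the classical nested-interval argument for lacunary sequences, and the blocking of input familiar from linear speed-up.

The main new ingredient is a register, described in Section 4.1. It appends a letter to a word using two gates whose weights do not depend on the position of the letter. Any function of the word can be read from it with two more gates.

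Section 2 gives the definitions. In Section 3 we construct machines that need large networks, and in Section 4 we construct small networks. Section 5 combines the two into the main theorem.

## 2 Preliminaries

Logarithms have base 2. We write $[\,\cdot\,]$ for the truth value of a statement and $\mathbf e_a$ for the unit vector indexed by $a$. The input alphabet $\Sigma$ has $k\ge2$ symbols and the output alphabet $\Delta$ has $l\ge2$ symbols. Implied constants may depend on $k$ and $l$. We assume $m\ge2$.

### 2.1 Simple Recurrent Networks

Let $F(z)=\min(1,\max(0,z))$. For an integer $b\ge1$, put

$$
P=2^b-1,\qquad \mathrm{VAL}_b=\{0,1/P,2/P,\dots,1\},\qquad F_b(z)=\lfloor P\,F(z)\rfloor/P .
$$

We fix a uniform grid so that no information about a machine can be hidden in the set of values. For $b=1$, $F_b$ is a threshold gate.

**Definition 2.1** *A $b$-bit SRN with $n$ hidden gates consists of matrices $W\in\mathbf R^{n\times n}$, $U\in\mathbf R^{n\times k}$, $V\in\mathbf R^{l\times n}$ and an initial context $h(0)\in\mathrm{VAL}_b^n$. On input $a_1a_2\cdots$ it computes*

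$$
h(t)=F_b\big(Wh(t-1)+U\mathbf e_{a_t}\big),\qquad y(t)=F_b\big(Vh(t)\big)\qquad(t\ge1).
$$

*Its size is $k+l+2n$, the total number of input, output, hidden and context gates. An exact SRN is defined in the same way, with $F$ in place of $F_b$ and $h(0)\in[0,1]^n$.*

**Definition 2.2** *Given $m$ and $b$, the weights are $A$-short if each is a fraction whose numerator and denominator have absolute value at most $(2^bm)^A$.*

### 2.2 Moore Machines

A Moore machine $M=(Q,\Sigma,\Delta,\delta,\lambda,q_0)$ has a transition function $\delta:Q\times\Sigma\to Q$, extended to words as usual, and an output function $\lambda:Q\to\Delta$.

**Definition 2.3** *An SRN is equivalent to $M$ if $y(t)=\mathbf e_{\lambda(\delta(q_0,a_1\cdots a_t))}$ for every input and every $t\ge1$.*

An $m$-state Mealy machine has an equivalent Moore machine with at most $lm$ states. Our bounds therefore hold for Mealy machines too.

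### 2.3 Signals

In the constructions we multiply all gate values by $P$. A hidden gate then computes the integer

$$
g(z)=\min(P,\max(0,\lfloor z\rfloor)).
$$

A *signal* is an affine function of the hidden values at a given time. The argument of a gate may be any signal of the previous time plus any linear function of the current input. Constant terms are allowed because exactly one input gate is on. We use three operations, each taking one step.

1. *Floor.* If $0\le z\le P$, one gate computes $\lfloor z\rfloor$. In particular, it can copy an integer in this range.

2. *Comparison.* For integers $z$ and $v$, we have $[z\ge v]=g(P(z-v+1))/P$. Hence one gate computes a conjunction of bits. The bit $[z=v]$ is the difference of two comparisons.

3. *Guard.* To guard a gate by a bit $\xi$, subtract $\Lambda(1-\xi)$ from its argument, where the integer $\Lambda$ exceeds every value that the argument can take. The gate is unchanged if $\xi=1$ and outputs 0 if $\xi=0$.

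## 3 Constructing Moore Machines

In this section we construct many machines that differ on short inputs, and count the networks available to simulate them.

Let $m\ge6$, and let $\nu$ be the largest integer with $3\cdot2^\nu\le m$. Assume that $0$ and $1$ belong to both alphabets, and let all other input symbols act like $0$. For $f:\{0,1\}^\nu\to\{0,1\}^\nu$, define $M_f$ as follows.

1. There is a state with output $0$ for each binary word of length at most $\nu$. The empty word is the initial state.

2. There is a further state $\overline z$, with output $z_1$, for each $z=z_1\cdots z_\nu\in\{0,1\}^\nu$.

3. On input $a$, a word $u$ goes to $ua$ if $|u|<\nu$, and to $\overline{f(u)}$ if $|u|=\nu$. The state $\overline z$ goes to $\overline{z_2\cdots z_\nu0}$.

Each $M_f$ has fewer than $m$ states. On input $u0^\nu$ with $|u|=\nu$, its last $\nu$ outputs spell $f(u)$. Hence any two of these machines differ on a binary word of length at most $2\nu$. The logarithm of their number is

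$$
\nu2^\nu\ge (m\log m)/24. \tag{1}
$$

We use Warren's theorem in the form given in [4]. If $s\ge w$, then $s$ polynomials of degree at most $d\ge 1$ in $w$ real variables realize at most $(8eds/w)^w$ sign patterns in $\{-,0,+\}^s$. By padding, $(8eds)^w$ is a bound for every $s\ge1$. Applying it one layer at a time is a standard method [2, 7].

**Theorem 3.1** *Suppose that every $M_f$ has an equivalent network with at most $n$ hidden gates.*

1. *For $b$-bit SRNs with $A$-short weights, $n=\Omega_A\big(\sqrt{m\log m/(b+\log m)}\big)$.*
2. *For $b$-bit SRNs with real weights, $n=\Omega\big(\sqrt{m/(b+\log m)}\big)$.*
3. *For exact SRNs with real weights, $n=\Omega\big(\sqrt{m/\log m}\big)$.*

*Proof.* We may assume that $1\le n\le m$ and that every network has exactly $n$ hidden gates. There are $w=n(n+k+l)=O(n^2)$ weights.

In case 1 there are at most $2^{bn}(2(2^bm)^A+1)^{2w}$ networks. Comparison with (1) gives the claim.

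In case 2, fix $h(0)$, for which there are $2^{bn}$ choices. We partition the weight space in stages $t=1,\dots,2\nu+1$. At stage $t$, consider the arguments $z$ of the hidden gates after each binary word of length $t$, and of the output gates after each binary word of length $t-1$. Refine the partition by the signs of all $z-v/P$, for $1\le v\le P$.

Within a class formed before stage $t$, the hidden values after words of length $t-1$ are constant. Each $z$ is therefore a fixed linear function of the weights on that class. At most $(n+l)m^2P$ signs are taken, so the class splits into at most $2^{O(w(b+\log m))}$ parts. A final class determines all outputs on binary words of length at most $2\nu$, and so serves at most one $M_f$. By (1),

$$
m\log m=O\big(n^2(b+\log m)\log m\big).
$$

In case 3, regard $h(0)$ as $n$ more variables, and refine by the signs of $z$ and $z-1$. These signs tell which linear piece of $F$ is used. By induction, within a class formed before stage $t$, each argument considered at that stage is a fixed polynomial of degree at most $t+1$. Each class therefore splits into at most $2^{O(w\log m)}$ parts. The signs also tell which outputs equal 0 and which equal 1, so a final class again serves at most one $M_f$. Hence $m\log m=O(n^2\log^2m)$. ∎

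## 4 Constructing Simple Recurrent Networks

In this section we construct a small SRN equivalent to a given Moore machine. We first build registers and tables. From these we obtain a circuit of constant depth that performs one transition. Finally, we remove the delay caused by that depth.

### 4.1 Word registers

Fix integers $H\ge1$, $R\ge2$ and $\rho_1\ge\dots\ge\rho_H\ge2$.

**Definition 4.1** *A word $u=a_1\cdots a_t$ of integers is admissible if $0\le t\le H$ and $1\le a_i<\rho_i$ for every $i$.*

Put $\pi_i=\rho_{i+1}\cdots\rho_H$, $N=\pi_0$ and $E(u)=\sum_{i\le t}a_i\pi_i$. This is a mixed-radix expansion in which all letters are nonzero. Hence $E$ maps the admissible words injectively into $\{0,\dots,N-1\}$. Let

$$
B=2^{H+1}R,\qquad X=B^{2N},\qquad D=3^{H+1}.
$$

We would like to represent $u$ by a number of order $B^{E(u)}$. Appending $a$ in position $i$ should then multiply it by $B^{a\pi_i}$, but the weights cannot depend on $i$. We therefore apply all $H$ multipliers at once, each with a different shift, and discard whatever leaves a fixed window. The shifts are

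$$
\sigma_\tau=(-1)^{\tau+1}(D-3^\tau),\qquad 1\le\tau\le H.
$$

**Definition 4.2** *A walk is a sequence $(\tau_1,\dots,\tau_t)$ in $\{1,\dots,H\}$ all of whose partial sums $\sigma_{\tau_1}+\dots+\sigma_{\tau_i}$ lie in $[0,D]$.*

**Lemma 4.1** *For $t\le H$, the sequence $(1,2,\dots,t)$ is a walk. Every walk is strictly increasing.*

*Proof.* Every shift has absolute value greater than $D/2$. The signs in a walk therefore alternate, starting with plus. In other words, $\tau_i\equiv i\pmod2$.

Consider any sequence with these parities. Let $\mu_i$ be its $i$th partial sum if $i$ is even, and $D$ minus that sum if $i$ is odd. Then

$$
\mu_0=0,\qquad \mu_i=3^{\tau_i}-\mu_{i-1},
$$

and the sequence is a walk exactly when every $\mu_i$ lies in $[0,D]$. For $\tau_i=i$, induction gives $0\le\mu_i\le3^i$. This proves the first claim.

In any walk, $\mu_i\le3^{\tau_i}$ for $i\ge1$. Suppose that $\tau_1<\dots<\tau_i$ and $i<t$. Then $\mu_{i-1}\le3^{\tau_i-1}$, so $\mu_i\ge2\cdot3^{\tau_i-1}$. The condition $\mu_{i+1}\ge0$ forces $\tau_{i+1}\ge\tau_i$, and parity excludes equality. ∎

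For $1\le a<\rho_1$, define the Laurent polynomial

$$
J_a(Y)=\sum_{\tau=1}^H B^{a\pi_\tau}Y^{\sigma_\tau}.
$$

For the empty word put $G_\emptyset=1$. When $ua$ is admissible, let $G_{ua}$ consist of the terms of $J_aG_u$ with exponents in $[0,D]$.

**Definition 4.3** *The register value of an admissible word $u$ is the integer $x_u=G_u(X)$.*

Put $v_u=G_u(1)$. Expanding the definition gives

$$
v_u=\sum_{\text{walks }(\tau_1,\dots,\tau_t)}B^{a_1\pi_{\tau_1}+\dots+a_t\pi_{\tau_t}}.
$$

By Lemma 4.1, this sum has at most $2^H$ terms, and one of them is $B^{E(u)}$. No term is larger, since $\tau_i\ge i$ implies $\pi_{\tau_i}\le\pi_i$. Thus

$$
B^{E(u)}\le v_u\le2^HB^{E(u)}\le \frac{B^N}{2R}. \tag{2}
$$

**Lemma 4.2** *Let $\alpha_a=J_a(X)$. Whenever $ua$ is admissible, we have $0\le\alpha_ax_u<X^{2D+1}$ and*

$$
x_{ua}=\lfloor\alpha_ax_u\rfloor-X^{D+1}\left\lfloor \alpha_ax_u/X^{D+1}\right\rfloor .
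$$

*Proof.* We have $J_a(1)\le HB^{N-1}\le B^N$. By (2), the coefficients of $J_aG_u$ are nonnegative integers with sum less than $X$. Its exponents are at most $2D$, which gives the stated bound.

At $Y=X$, the terms of $J_aG_u$ with exponent below an integer $j$ have total value less than $X^j$. Taking $j=0$ shows that $\lfloor\alpha_ax_u\rfloor$ is the sum of the terms with exponent at least $0$. Taking $j=D+1$ shows that the subtracted quantity is the sum of the terms with exponent at least $D+1$. ∎

**Lemma 4.3** *For every function $f$ from the admissible words to $\{0,\dots,R-1\}$, there is an integer multiple $\theta\in[0,1)$ of $1/(X-1)$ such that*

$$
f(u)=\lfloor R\theta x_u\rfloor-R\lfloor\theta x_u\rfloor\qquad\text{for all admissible }u.
$$

*Proof.* Since $x_u\equiv v_u\pmod{X-1}$, the numbers $\theta x_u$ and $\theta v_u$ have the same fractional part. It suffices to arrange that, for each $u$ and some integer $z$,

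$$
\theta\in\left[\frac{z+f(u)/R}{v_u},\ \frac{z+(f(u)+1)/R}{v_u}\right). \tag{3}
$$

Order the words by $E$. If $u'$ follows $u$, then (2) gives $v_{u'}\ge2Rv_u$. The first word is empty and has $v_\emptyset=1$. Choose its interval with $z=0$, which lies in $[0,1)$.

An interval chosen for $u$ has length $1/(Rv_u)\ge2/v_{u'}$. It therefore contains an interval of the form (3) for $u'$. Continuing in this way gives nested intervals. By (2), the last has length at least $B^{-N}\ge1/(X-1)$, so it contains a multiple of $1/(X-1)$. ∎

### 4.2 Tables

A *layered circuit* of depth $d$ has $d$ layers of gates $g$. The first layer reads affine functions of the inputs, and each later layer reads affine functions of the preceding layer. The outputs are affine functions of the last layer. Values needed later are copied from layer to layer.

In Sections 4.2 and 4.3 we assume

$$
P\ge X^{2D+2}. \tag{4}
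$$

Each floor in Lemmas 4.2 and 4.3 can then be computed by one gate.

**Lemma 4.4** *Let $1\le I\le R$. Let $f(i,j,u)\in\{0,\dots,R-1\}$ be given for $0\le i,j<I$ and admissible $u$. Then a layered circuit of depth 3 with $O(I)$ gates computes $f(i,j,u)$ from $(i,j,x_u)$.*

*Proof.* Let $\theta_{i'j'}$ be the number given by Lemma 4.3 for $f(i',j',\cdot)$.

The first layer copies $x_u$ and compares $i$ and $j$ with $0,\dots,I$. This makes all $[i=i']$ and $[j=j']$ available as signals.

The second layer copies the bits $[i=i']$. For each $j'$ it also makes a copy $x^{(j')}$ of $x_u$, guarded by $[j=j']$. The signal $z_{i'}=\sum_{j'}\theta_{i'j'}x^{(j')}$ now equals $\theta_{i'j}x_u$.

For each $i'$, the third layer computes $\lfloor Rz_{i'}\rfloor$ and $\lfloor z_{i'}\rfloor$, both guarded by $[i=i']$. The output is the sum over $i'$ of the first gate minus $R$ times the second. ∎

We call such a circuit a *table*.

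### 4.3 Step circuits

Let $M'$ be a Moore machine with at most $m$ states, initial state $q_0$, input alphabet $\Gamma$, and output function $\beta:Q\to\{0,1\}^\ell$. We treat $|\Gamma|$ and $\ell$ as constants. In Section 4.5 they will depend only on $k$ and $l$. For an input $\gamma_1\gamma_2\cdots$, let $q(r)$ be the state after $r$ symbols.

**Definition 4.4** *A step circuit for $M'$ is a layered circuit, together with an initial vector $s_0$, with the following property. For any input, let $s_r$ be the output of the circuit on $(s_{r-1},\mathbf e_{\gamma_r})$. Then the first $\ell$ entries of $s_r$ are $\beta(q(r))$ for all $r\ge0$.*

Let $I,K,L$ be positive integers with $I,K\le m$ and $I^2K^L\ge m$. Give the states distinct names

$$
\big(i(q),j(q),c_1(q),\dots,c_L(q)\big)\in\{0,\dots,I-1\}^2\times\{0,\dots,K-1\}^L .
$$

Loading the digits $c_1,\dots,c_L$ into a register takes $L$ steps, during which the input continues to arrive. We therefore use two registers. The older one holds a complete name and the symbols read since that state was visited. It supplies the digits of a more recent state to the younger one.

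Add to $\Gamma$ a symbol $\#$ that fixes every state, and let $\kappa$ be the size of the enlarged alphabet. Put $\gamma_r=\#$ and $q(r)=q_0$ for $r\le0$. Apply Section 4.1 with

$$
H=2L,\qquad R=m,\qquad \rho_1=\dots=\rho_L=K\kappa+1,\qquad \rho_{L+1}=\dots=\rho_{2L}=\kappa+1 .
$$

In the first $L$ positions, letters represent pairs $(c,\gamma)$. In the last $L$ positions, they represent symbols $\gamma$.

For $r\ge0$, write $r=r_0+\tau$, where $L$ divides $r_0$ and $0\le\tau<L$. Let $p=q(r_0-L)$ and $p'=q(r_0)$. Define

$$
\begin{aligned}
u&=(c_1(p),\gamma_{r_0-L+1})\cdots(c_L(p),\gamma_{r_0})\ \gamma_{r_0+1}\cdots\gamma_r,\\
u'&=(c_1(p'),\gamma_{r_0+1})\cdots(c_\tau(p'),\gamma_r),\\
s_r&=\big(\beta(q(r)),\,i(p),\,j(p),\,x_u,\,x_{u'}\big).
\end{aligned}
$$

The vector $s_0$ does not depend on the input. The triple $(i(p),j(p),u)$ determines $\tau=|u|-L$, the state $p$, and all symbols read since time $r_0-L$. Hence it determines $p'$ and $q(r)$. Any function of these with values in $\{0,\dots,m-1\}$ can thus be computed by a table. Triples that never occur are given the value 0.

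On input $(s_r,\mathbf e_\gamma)$, where $\gamma=\gamma_{r+1}$, the circuit works as follows.

1. Layers 1–3 contain four tables. They compute $c=c_{\tau+1}(p')$, $i(p')$, $j(p')$ and $\xi=[\tau=L-1]$.

2. Layer 4 compares $c$ with $0,\dots,K$.

3. Layer 5 contains, for each pair $(c',\gamma')$, the two gates of Lemma 4.2 that append this pair to $u'$. They are guarded by $[c=c']$ and $[\gamma=\gamma']$. For each $\gamma'$ it also contains the two gates that append $\gamma'$ to $u$, guarded by $[\gamma=\gamma']$. Summing gives the signals $x_{u'(c,\gamma)}$ and $x_{u\gamma}$.

4. Layer 6 uses copies guarded by $\xi$ and $1-\xi$ to select
$$
\begin{cases}
\big(i(p),\,j(p),\,x_{u\gamma},\,x_{u'(c,\gamma)}\big)&\text{if }\xi=0,\\
\big(i(p'),\,j(p'),\,x_{u'(c,\gamma)},\,x_\emptyset\big)&\text{if }\xi=1.
\end{cases}
$$

5. Layers 7–9 contain $\ell$ tables. They compute $\beta(q(r+1))$ from the first three selected entries.

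**Lemma 4.5** *There is a constant $C_0\ge2$, depending only on $|\Gamma|$, with the following property. If $b\ge C_0^LK^L\log m$, then the above is a step circuit for $M'$ of depth 9 with $O(I+K)$ gates. The implied constant does not depend on $L$.*

*Proof.* We have $N\le K^L(\kappa+1)^{2L}$ and $D=3\cdot9^L$. Also

$$
\log X^{2D+2}=2N(2D+2)(2L+1+\log m).
$$

Hence (4) holds for a suitable $C_0$. The words $u\gamma$ and $u'(c,\gamma)$ are admissible, so Lemma 4.2 applies in layer 5.

If $\xi=0$, passing from $r$ to $r+1$ leaves $r_0$, $p$ and $p'$ unchanged and extends both words by one letter. If $\xi=1$, then $r_0$ increases by $L$ and $p'$ takes the place of $p$. The older word becomes $u'(c,\gamma)$ and the younger word becomes empty. In both cases, layer 6 gives the last four entries of $s_{r+1}$, and the final tables give the rest.

There are $\ell+4$ tables of $O(I)$ gates each. Layers 4 and 5 have $O(K)$ gates. Only a constant number of further values are copied. ∎

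### 4.4 Step circuits at low precision

For small $b$ we use a different circuit. Its size is the known one for threshold gates [5, 6], and it uses row-and-column tests in the manner of [1, 6]. We include a proof in order to have the bound in the form of Definition 4.4.

**Lemma 4.6** *For every $b\ge1$, $M'$ has a step circuit of depth 2 with $O(\sqrt m)$ gates.*

*Proof.* Let $R=\lceil m^{1/4}\rceil$, and name each state by four digits in base $R$. The vector $s_r$ consists of $\beta(q(r))$ and the digits of $q(r)$. Read the digits as two numbers $0\le i,j<R^2$. For a fixed input symbol, each entry of the next vector is a function $f(i,j)\in\{0,\dots,R-1\}$, extended by 0 to unused names.

Choose offsets $o_j\in\{0,\dots,R-1\}$ independently and uniformly. For fixed $i$ and $v$, the probability that $f(i,j)+o_j=v$ for at least $6R$ values of $j$ is at most

$$
\binom{R^2}{6R}R^{-6R}\le(e/6)^{6R}<2^{-6R}.
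$$

There are fewer than $2R^3<2^{6R}$ relevant pairs $(i,v)$. We can therefore fix offsets for which none of these events occurs.

For $1\le\mu\le6R$, let $\psi_{v,\mu}(i)$ be the $\mu$th value of $j$ with $f(i,j)+o_j=v$, or $-1$ if there is none. Then

$$
f(i,j)=\sum_{v=0}^{2R-2}\sum_{\mu=1}^{6R}v\,[\,j-\psi_{v,\mu}(i)=0\,]-\sum_{j'}o_{j'}[j=j'].
$$

The first layer copies the input symbol and compares $i$ and $j$ with $0,\dots,R^2$. Every function of $i$ alone or of $j$ alone is then a signal. The second layer computes the $O(R^2)$ tests in the formula, for each entry and each symbol, guarded by that symbol. ∎

### 4.5 Constructing networks that work in real time

Let $M=(Q,\Sigma,\Delta,\delta,\lambda,q_0)$ have at most $m$ states, and let $d\in\{2,9\}$. Define $M'$ to have the same states and to read blocks from $\Gamma=\Sigma^d$. Its output bits are

$$
\beta_{w,y}(q)=[\lambda(\delta(q,w))=y]\qquad(w\in\Sigma^*,\ 1\le|w|\le2d,\ y\in\Delta).
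$$

Given a step circuit of depth $d$ for $M'$, we build an SRN as follows. The clock and suffix bits use Minsky's one-gate-per-case method [10].

1. *Clock.* Let $\chi(t)=t$ for $0\le t\le2d$, and $\chi(t)=\chi(t-d)$ for $t>2d$. One hidden gate holds each bit $[\chi(t)=v]$. For $t\ge1$, this bit is a sum of at most two clock bits of time $t-1$.

2. *Suffixes.* For each $w$ with $1\le|w|\le2d$, one hidden gate records whether $a_1\cdots a_t$ ends with $w$. It tests the current input and, if $|w|>1$, one suffix bit of time $t-1$.

3. *Step circuit.* Every gate of the step circuit becomes a hidden gate that reads the preceding layer at time $t-1$. The last layer is guarded by $[\chi(t-1)=2d-1]$, so it is zero unless $\chi(t)=2d$. Let $s^*$ be the output of the circuit when its last layer is zero. Define the vector of signals
$$
s(t)=\text{(output of the circuit at time }t)+\big(1-[\chi(t)=2d]\big)(s_0-s^*).
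$$
At time $t$, the first layer reads $s(t-1)$ and the suffix bits of length $d$ from time $t-1$.

4. *Delays.* Each $\beta$-entry of $s(t)$ feeds a chain of $d-1$ copies. A gate at time $t$ can thus read the $\beta$-entries of $s(t-1),\dots,s(t-d)$.

5. *Answers.* For each pair $(w,y)$, one hidden gate computes at time $t$ the conjunction of three bits. The first is $[\chi(t)=|w|]$. The second says that $a_1\cdots a_t$ ends with $w$. The third is the constant $\beta_{w,y}(q_0)$ if $|w|\le d$, and the $(w,y)$-entry of $s(t-|w|+d)$ otherwise. By items 1, 2 and 4, this is a conjunction of signals of time $t-1$ and one current input bit.

6. *Outputs.* The output gate for $y$ has weight 2 from each answer gate $(w,y)$, and weight 0 from all other gates.

Initially the clock shows 0 and all other hidden gates are zero.

**Lemma 4.7** *This SRN is equivalent to $M$. It has $O(1)$ hidden gates besides those of the step circuit.*

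*Proof.* The number of added gates depends only on $k$, $l$ and $d$. By item 3, $s(t)=s_0$ unless $\chi(t)=2d$, that is, unless $t\in\{2d,3d,\dots\}$.

We claim that $s((r+1)d)=s_r$ for all $r\ge0$. This holds for $r=0$. Suppose that $r\ge1$ and $s(rd)=s_{r-1}$. At time $rd$, the suffix bits of length $d$ form the unit vector of the $r$th block. Layer $i$ therefore holds, at time $rd+i$, its values in the computation of $s_r$. The last layer is reached at time $(r+1)d$, when its guard is on. This proves the claim. In particular, the $\beta$-entries of $s(t)$ are bits at all times.

Now let $t\ge1$, and let $w$ consist of the last $\chi(t)$ symbols read. Only the answer gates for this $w$ can be on. Write $t-|w|=rd$. If $t\le d$, then $r=0$ and the third bit in item 5 is $\beta_{w,y}(q_0)$. If $t>d$, then $|w|>d$ and that bit comes from $s((r+1)d)=s_r$. In both cases it equals

$$
\beta_{w,y}\big(\delta(q_0,a_1\cdots a_{rd})\big)=[\lambda(\delta(q_0,a_1\cdots a_t))=y].
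$$

Thus exactly the correct output gate is on. ∎

We obtain the following theorem.

**Theorem 4.1** *There are constants $A$ and $C_0\ge2$, depending only on $k$ and $l$, for which the following holds. Every Moore machine with at most $m$ states has an equivalent $b$-bit SRN with $A$-short weights*

1. *of size $O(\sqrt m)$, for every $b\ge1$;*
2. *of size $O(I+K)$, whenever $I,K,L$ are positive integers with $I,K\le m$, $I^2K^L\ge m$ and $b\ge C_0^LK^L\log m$.*

*Proof.* Equivalence and size follow from Lemmas 4.5–4.7. It remains to check the weights.

Put $Z=P$ in case 1, and $Z=P\,X^{2D+1}(X-1)$ in case 2. In both cases $Z\le P^2$, by (4) in the second. Every coefficient written in the construction, apart from the guard constants, is a multiple of $1/Z$ of absolute value at most $(2^bm)^{O(1)}$.

There are $O(m)$ gates, each with values in $[0,P]$, and each gate has a bounded number of guards. The guard constants can therefore be integers of size $(2^bm)^{O(1)}$. Each gate argument is obtained by composing a bounded number of affine maps with these coefficients. Returning to the scale $[0,1]$ divides the input weights by $P$. Hence all weights have a common denominator $Z^{O(1)}$ and absolute value at most $(2^bm)^{O(1)}$. ∎

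The rounding convention does not matter. On the integer scale, all arguments of hidden gates are multiples of $1/Z'$ for an integer $Z'=Z^{O(1)}$. Adding $1/(2Z')$ to them removes all ties and changes no floor. Subtracting a further $1/2$ or $1$ gives the same computation under rounding to nearest or rounding up. The output gates receive only the arguments 0 and 2. In particular, the construction also works with the strict threshold gate of [11].

## 5 The Size of Simple Recurrent Networks

In this section we compare the two constructions. Fix $A$ as in Theorem 4.1.

**Definition 5.1** *$S(m,b)$ is the least number such that every Moore machine with at most $m$ states has an equivalent $b$-bit SRN of at most that size with $A$-short weights. $S_{\mathrm{real}}(m,b)$ is the corresponding number for arbitrary real weights, and $S_{\mathrm{exact}}(m)$ is the corresponding number for exact SRNs.*

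Put

$$
\Phi=\Phi(m,b)=\sqrt{\frac{m\log m}{b+\log m}} .
$$

**Theorem 5.1** *There are constants $c>0$ and $C\ge2$, depending only on $k$ and $l$, such that for all integers $m\ge2$, $b\ge1$ and $L\ge1$,*

$$
c\,\Phi\ \le\ S(m,b)\ \le\ C^L\,\Phi+C\,m^{1/L}.
$$

*Moreover,*

$$
\frac{c\,\Phi}{\sqrt{\log m}}\le S_{\mathrm{real}}(m,b)\le S(m,b)
\qquad\text{and}\qquad
S_{\mathrm{exact}}(m)\ge c\sqrt{\frac m{\log m}} .
$$

*Proof.* The lower bounds follow from Theorem 3.1, after decreasing $c$ to cover $m<6$. The inequality $S_{\mathrm{real}}\le S$ is immediate. We prove the upper bound on $S$.

If $b<C_0^L\log m$, then $\sqrt m\le(C_0^L+1)^{1/2}\,\Phi$, and part 1 of Theorem 4.1 suffices.

Otherwise put

$$
K_0=\left\lfloor\left(\frac b{C_0^L\log m}\right)^{1/L}\right\rfloor\ge1,\qquad
K=\min\big(K_0,\lceil m^{1/L}\rceil\big),\qquad
I=\left\lceil\sqrt{m/K^L}\,\right\rceil .
$$

These numbers satisfy the conditions of part 2 of Theorem 4.1, and $K\le2m^{1/L}$. If $K=\lceil m^{1/L}\rceil$, then $I=1$. If $K=K_0$, then $K^L\ge b/((2C_0)^L\log m)$. Since $b\ge\log m$, this gives

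$$
I\le1+\sqrt2\,(2C_0)^{L/2}\,\Phi .
$$

In either case, the size $O(I+K)$ satisfies the stated bound. ∎

**Corollary 5.1** *Let $0<\varepsilon\le1$.*

1. *If $b\le m^{1-\varepsilon}$, then $S(m,b)=\Theta_\varepsilon(\Phi)$.*
2. *If $b\ge m^{1+\varepsilon}$, then $S(m,b)\le2^{O(1/\varepsilon)}$.*
3. *For every $b$, $S(m,b)$ lies between $\Omega(1+\Phi)$ and $2^{O(\sqrt{\log m})}(1+\Phi)$.*
4. *If $b/\log^2m\to\infty$ as $m\to\infty$, then $S(m,b)=o(S_{\mathrm{exact}}(m))$.*

*Proof.* For part 1, take $L=\lceil2/\varepsilon\rceil$. Since $b+\log m\le2b\log m$, we have $\Phi\ge\sqrt{m/(2b)}\ge m^{1/L}/\sqrt2$.

For part 2, take $L=\lceil\varepsilon\log m/(4\log C)\rceil$. Then

$$
C^L\Phi\le C\,m^{-\varepsilon/4}\sqrt{\log m}=O(\varepsilon^{-1/2})
\qquad\text{and}\qquad m^{1/L}\le C^{4/\varepsilon}.
$$

For part 3, take $L=\lceil\sqrt{\log m}\,\rceil$.

For part 4, take $L=4$. Both $\Phi$ and $m^{1/4}$ are then $o(\sqrt{m/\log m})$. ∎

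## 6 Conclusion

We have replaced the logarithmic and linear size bounds of [11], in the worst case, by a trade-off between size and precision. For every $\eta\ge0$, gates of $b=\lceil m^\eta\rceil$ bits give worst-case size

$$
m^{\max\{0,(1-\eta)/2\}+o(1)},
$$

whether the weights are short or arbitrary reals. For short weights and $\eta\ne1$, the size is determined up to a constant factor. The known order $\sqrt m$ for threshold gates is the low-precision end of this trade-off. At the other end, a bounded number of finite-valued gates simulates every finite automaton in real time, which exact saturated-linear gates cannot do.

Two gaps remain. For $b=m^{1+o(1)}$, our bounds may differ by a factor $2^{O(\sqrt{\log m})}$. For arbitrary real weights, they may differ by a further factor $O(\sqrt{\log m})$. We have also not optimized the dependence on the alphabets, and the constants in Section 4.5 are large.
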